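\documentclass[preprint,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\bk}[1]{\langle #1 \rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A second law for single-particle entanglement:\\ separable Hamiltonians under GUE noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study eigenstates along the Brownian flow that underlies the complexity parameter formulation of Gaussian ensembles. Suppose that the noise is complex Hermitian (GUE) and that the initial Hamiltonian does not couple the two parts of the system. We prove that the single-particle entanglement entropy, averaged over the noise and over all eigenstates, is a nondecreasing and concave function of the noise variance, at every finite size and for every initial spectrum. The same law holds for every continuous concave function of the expectation values of quantities conserved by the initial Hamiltonian. In particular, the spectrum-averaged inverse participation ratios of the complex Rosenzweig-Porter ensemble are monotone in the coupling. The proof maps the eigenstates exactly to equipotential surfaces of random charges in four dimensions. We also prove the law for Lorentzian noise, real or complex. For real Gaussian (GOE) noise it remains open.
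\end{abstract}

\maketitle

\section{Introduction}

A particle whose wavefunction extends over two parts of a lattice entangles their occupation numbers \cite{zanardi}. The resulting single-particle entanglement entropy (SPEE) is a useful probe of localization \cite{jia}. Shekhar and Shukla \cite{ss} asked how it evolves when the parameters of a random Hamiltonian change. Their tool is the complexity parameter formulation \cite{shukla}, which represents such a change by Dyson's Brownian motion of the Hamiltonian \cite{dyson}. The moment equations for the SPEE do not close. With a closure approximation, supported by numerics, they found a steady rise from the separable to the ergodic value.

This suggests a basic question. Does the complexity parameter give eigenstate entanglement an arrow of time? The Brownian motion has two opposing effects on the eigenstates \cite{by}. Its drift averages the occupation probabilities of nearby eigenstates, which raises the entropy. Its noise makes these probabilities fluctuate, which lowers the entropy. Both effects are singular at small level spacings, and for general initial conditions either can dominate.

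We answer the question for $H_t=H_0+\sqrt t\,W$, where $W$ belongs to the Gaussian unitary ensemble (GUE). Throughout, averages are taken over $W$ and over all eigenstates. If $H_0$ does not couple the two parts, the average SPEE is nondecreasing and concave in $t$. There is no assumption on the size of the matrix, the spectrum of $H_0$ or the strength of the noise.

This is one case of a general law (Theorem \ref{second}): every continuous convex function of the expectation values of quantities conserved by $H_0$ has an average that is nonincreasing and convex in $t$. For nondegenerate $H_0$ this property characterizes the conserved quantities. We also obtain an exact equation for the second derivative of the average SPEE, and prove that the total SPEE is superadditive when separable systems are combined.

The eigenstates of $H_t$ have been studied extensively, above all for the Rosenzweig-Porter (RP) ensemble \cite{rp,kravtsov}. Their Breit-Wigner form was derived in \cite{to,bs}, and rigorous large-size results appear in \cite{sw,benigni,ceh}. The closest work is that of Fyodorov, Shcherbina and Shcherbina \cite{fss}. They combine a Kac-Rice formula with a duality for determinants to obtain the exact finite-size density of one eigenpair under GUE noise, which they analyze by saddle points in the fractal phase. We start from the same two ingredients. After integration over the energy, the complex integral becomes a positive one, with a meaning in potential theory.

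Two other works influenced the argument. In the large-size limit, Biane \cite{biane1,biane2} described the mean overlaps between initial and final eigenstates by Markov kernels. This accounts for the averaging effect above, but not for the fluctuations. Poudevigne \cite{poudevigne} proved monotonicity in the coupling, for convex observables, in the $H^{2|2}$ model, a caricature of the Anderson transition. We know of no earlier theorem of this kind for the eigenstates of the RP ensemble.

The paper is organized as follows. Sections \ref{measure} and \ref{ensemble} define the entanglement measures and the ensembles. Section \ref{jpdf} derives the electrostatic form of the eigenstate distribution. Section \ref{evolution} proves the monotonicity law and its consequences for the SPEE. Section \ref{examples} treats the RP, Anderson and Lorentzian ensembles, and section \ref{conclusion} states what is left open.

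\section{Single-particle entanglement and related measures} \label{measure}

Divide $N\ge2$ sites into nonempty parts $A$ and $B$, of sizes $N_A$ and $N_B$, with projections $\Pi_A$ and $\Pi_B$. For a unit vector $\psi$, put $P_A=\psi^\dagger\Pi_A\psi$ and $P_B=1-P_A$. The SPEE is
\begin{equation}
S_A(\psi)=s(P_A),\qquad s(p)=-p\log p-(1-p)\log(1-p).
\end{equation}
We call a Hamiltonian $H_0$ \emph{separable} if it commutes with $\Pi_A$, that is, if $H_0=H_A\oplus H_B$.

It costs nothing to treat a much wider class of measures. For Hermitian matrices $O_1,\dots,O_m$, write $\mathbf O(\psi)=(\psi^\dagger O_1\psi,\dots,\psi^\dagger O_m\psi)$. We call a function $f$ of a unit vector \emph{$H_0$-convex} if
\begin{equation}
f(\psi)=\Phi(\mathbf O(\psi)),\qquad [O_j,H_0]=0\quad(j=1,\dots,m),
\label{adm}
\end{equation}
where $\Phi$ is continuous and convex on the convex hull of the range of $\mathbf O$. The $O_j$ need not commute with one another.

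For separable $H_0$, both $-S_A$ and $P_A^2$ are $H_0$-convex. For diagonal $H_0$, so is every continuous convex function of the intensities $|\psi(r)|^2$.

\section{Hamiltonian and its Brownian flow} \label{ensemble}

Let $W$ be an $N\times N$ GUE matrix, with density proportional to $\exp(-\Tr W^2/2)$, so that $\E|W_{kl}|^2=1$. For a Hermitian matrix $H_0$ with eigenvalues $e_i$ and orthonormal eigenvectors $\phi_i$, let
\begin{equation}
H_t=H_0+\sqrt t\,W,\qquad \bk f_t=\frac1N\,\E\sum_{k=1}^N f(\psi_k)\qquad(t>0).
\label{flow}
\end{equation}
Here $\psi_1,\dots,\psi_N$ are the normalized eigenvectors of $H_t$, whose spectrum is almost surely simple. Functions of a state are always assumed independent of its overall phase. We write $d\psi$ for the uniform probability measure on the unit sphere. For continuous $f$, dominated convergence shows that $\bk f_t$ is continuous in $t$ and tends to
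\begin{equation}
\bk f_\infty=\int f\,d\psi .
\end{equation}

In the unitary class, the evolution in the complexity parameter $Y$ is the Ornstein-Uhlenbeck flow $dH=-\gamma H\,dY+dW_Y$, with $W_Y$ a Hermitian Brownian motion. Started from $H_0$ at $Y_0$, its solution has the law of $e^{-\gamma(Y-Y_0)}H_t$, where
\begin{equation}
t=\frac{e^{2\gamma(Y-Y_0)}-1}{2\gamma}.
\end{equation}
The scalar factor does not affect eigenvectors. Monotonicity in $t$ is therefore monotonicity in $Y$. Convexity and concavity will always refer to $t$, which is close to $Y-Y_0$ when $\gamma(Y-Y_0)\ll1$.

We work with a fixed $H_0$. Monotonicity and convexity survive a further average over any random $H_0$ independent of $W$. The following cases are of particular interest.

{\bf (i) Separable multiparametric ensembles:} The blocks $H_A$ and $H_B$ have arbitrary means and variances. The flow adds $t$ to every variance, including those across the cut.

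{\bf (ii) Rosenzweig-Porter ensemble:} Here $H_0$ is diagonal. If its entries are independent standard Gaussians and $t=1/\mu$, then $H_t/\sqrt{1+t}$ has diagonal variance $1$ and off-diagonal variance $1/(1+\mu)$. This is the complex version of the ensemble used in \cite{ss}.

{\bf (iii) Anderson Hamiltonian:} Here $H_0$ is a lattice Hamiltonian in the localized regime. It is only approximately separable, since some bonds cross the cut.

\section{Electrostatic formulation of the eigenstate distribution} \label{jpdf}

We begin with the Kac-Rice formula for eigenvectors (see \cite{fss}). Let $H$ have a density $p$ on the real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrices. For a unit vector $\psi$, let $V$ be an $N\times(N-1)$ isometry onto $\psi^\perp$. Then
\begin{equation}
\E\sum_k f(\psi_k)=c_{N,\beta}\int d\psi\,f(\psi)\int dE\int dM\,|\det(M-E)|^\beta\,p\big(E\psi\psi^\dagger+VMV^\dagger\big),
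\label{kr}
\end{equation}
where $M$ runs over matrices of size $N-1$ in the same class.

Indeed, the map $([\psi],E,M)\mapsto E\psi\psi^\dagger+VMV^\dagger$ covers each matrix with simple spectrum $N$ times. A rotation of $\psi$ by $V\delta$ changes the off-diagonal block by $(E-M)\delta$ and leaves the diagonal blocks unchanged to first order. The Jacobian is thus a constant times $|\det(M-E)|^\beta$.

We use the following notation for points of $\R^4$:
\begin{equation}
z=(x,\vec y)\in\R\times\R^3,\qquad \zeta=x+i|\vec y|,\qquad m_\psi(\zeta)=\psi^\dagger(H_0-\zeta)^{-1}\psi .
\end{equation}
A real number $e$ is identified with $(e,\vec0)$, so that $|z-e|=|\zeta-e|$.

\begin{lemma}\label{dens}
For every Hermitian $H_0$, every $t>0$ and every bounded measurable $f$,
\begin{equation}
\bk f_t=\frac{t^{-N-1}}{\pi^2N!}\int d\psi\,f(\psi)\int d^4z\;e^{-\|(H_0-\zeta)\psi\|^2/t}\,|\det(H_0-\zeta)|^2\,|m_\psi(\zeta)|^2 .
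\label{density}
\end{equation}
\end{lemma}

\begin{proof}
Put $n=N-1$, $a=\psi^\dagger H_0\psi$, $\ell=V^\dagger H_0\psi$ and $K=V^\dagger H_0V$. For $H=E\psi\psi^\dagger+VMV^\dagger$,
\[
\Tr(H-H_0)^2=(E-a)^2+2\|\ell\|^2+\Tr(M-K)^2 .
\]
By eq.~\eqref{kr}, the density of $\psi$ is therefore
\begin{equation}
c_N\,t^{-n}e^{-\|\ell\|^2/t}\;\E\det\big(K-a+\sqrt t\,(W'-W_0)\big)^2 ,
\label{kr2}
\end{equation}
where $W'$ is a GUE matrix of size $n$ and $W_0$ is an independent standard real Gaussian.

We now use the known duality for characteristic polynomials (\cite{desrosiers}; see eq.~(3.5) of \cite{fss}). For a Hermitian $n\times n$ matrix $X$ and a $2\times2$ GUE matrix $W''$, it reads
\begin{equation}
\E\det(X+W')^2=\E\det\big(X\otimes1_2+i\,1_n\otimes W''\big).
\label{dual}
\end{equation}
Both sides equal the integral of $\exp[\sum_\alpha\bar\vartheta_\alpha X\vartheta_\alpha-\frac12\sum_{\alpha,\alpha'}(\bar\vartheta_\alpha\vartheta_{\alpha'})(\bar\vartheta_{\alpha'}\vartheta_\alpha)]$ over two Grassmann vectors and their conjugates.

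Expand $W''$ in the identity and the Pauli matrices. The coefficients $y_0,y_1,y_2,y_3$ are independent centered Gaussians of variance $1/2$, and the eigenvalues are $y_0\pm|\vec y|$. If $X$ has eigenvalues $X_j$, it follows that
\[
\E\det(X+W'-W_0)^2=\E\prod_j\big[(X_j-W_0+iy_0)^2+|\vec y|^2\big].
\]
Since $\E e^{\lambda(W_0-iy_0)}=e^{\lambda^2/4}$, the variable $W_0-iy_0$ has the moments of a real centered Gaussian $x$ of variance $1/2$. It may be replaced by $x$ inside the polynomial. Hence
\begin{equation}
\E\det(X+W'-W_0)^2=\frac1{\pi^2}\int d^4z\,e^{-|z|^2}\,|\det(X-\zeta)|^2 .
\label{positive}
\end{equation}

Apply this to $X=(K-a)/\sqrt t$, and rescale and translate $z$. Expression \eqref{kr2} becomes a constant times
\[
t^{-N-1}\int d^4z\,e^{-(\|\ell\|^2+|\zeta-a|^2)/t}\,|\det(K-\zeta)|^2 .
\]
Now $\|\ell\|^2+|\zeta-a|^2=\|(H_0-\zeta)\psi\|^2$, and Cramer's rule gives $\det(K-\zeta)=\det(H_0-\zeta)\,m_\psi(\zeta)$. The constant depends only on $N$. It is fixed by taking $H_0=0$ and $f=1$, and using
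\begin{equation}
\int d^4z\,e^{-|z|^2}|z|^{2j}=\pi^2(j+1)!\,.
\label{moment}
\end{equation}
\end{proof}

To interpret eq.~\eqref{density}, let $g\in\mathbb C^N$ have density $\pi^{-N}e^{-\|g\|^2}$. On $\Omega=\R^4\setminus\{e_1,\dots,e_N\}$ define
\begin{equation}
\xi(z)=\big[(H_0-x)^2+|\vec y|^2\big]^{-1/2}g,\qquad
u(z)=\|\xi(z)\|^2=\sum_{i=1}^N\frac{q_i}{|z-e_i|^2},\qquad
\Psi(z)=\frac{\xi(z)}{\sqrt{u(z)}},
\label{pot}
\end{equation}
where the $q_i=|\phi_i^\dagger g|^2$ are independent exponential variables of mean one.

The Breit-Wigner profile $|z-e|^{-2}$ is the Coulomb potential in four dimensions. Thus $u$ is the potential of charges $q_i$ placed at the unperturbed levels. It is harmonic on $\Omega$, diverges at the charges and vanishes at infinity. Let
\[
\Sigma_t=\{z:u(z)=1/t\},
\]
with surface measure $d\sigma$. The flux through a surface element is $|\nabla u|\,d\sigma$. By Gauss's law, the total flux through a regular level surface is $4\pi^2\|g\|^2$.

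\begin{theorem}\label{electro}
Let $H_0$ be Hermitian and $t>0$. Almost surely $1/t$ is a regular value of $u$, and for every bounded measurable $f$,
\begin{equation}
\bk f_t=\frac1{4\pi^2N}\,\E\int_{\Sigma_t}f(\Psi(z))\,|\nabla u|\,d\sigma .
\label{flux}
\end{equation}
\end{theorem}

\begin{proof}
Write $g=\sqrt Q\,\hat g$ with $\|\hat g\|=1$. The variable $Q$ is independent of $\hat g$ and has a bounded continuous density $p_Q$. We have $u=Q\hat u$, where $\hat u$ and $\Psi$ depend only on $\hat g$. Sard's theorem for $\hat u$ gives the first claim.

We next show that for every measurable $\omega(z,\psi)\ge0$,
\begin{equation}
\E\int_{\Sigma_t}\omega(z,\Psi)\frac{d\sigma}{|\nabla u|}
=\frac{t^{1-N}}{(N-1)!}\int d^4z\int d\psi\;\omega(z,\psi)\,|\det(H_0-\zeta)|^2\,e^{-\|(H_0-\zeta)\psi\|^2/t}.
\label{transfer}
\end{equation}
By monotone convergence we may take $\omega$ bounded. Put $\tau=1/t$. Integrate first over $Q$, using $\tau/Q$ as the variable. The coarea formula for $\hat u$ turns the left side into
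\[
\int d^4z\;\E\big[\omega(z,\Psi)\,p_Q(\tau/\hat u)/\hat u\big].
\]
For fixed $z$, the integrand is a continuous function of $\tau$, and it is the density of the measure $\E[\omega(z,\Psi);\,u(z)\in d\tau]$.

This density can also be computed directly. The vector $\xi(z)$ has density $\pi^{-N}|\det(H_0-\zeta)|^2e^{-\|(H_0-\zeta)\xi\|^2}$. In polar coordinates $\xi=\sqrt\tau\,\psi$, the volume element is $\pi^N\tau^{N-1}d\tau\,d\psi/(N-1)!$. The result is the $z$-integrand on the right of eq.~\eqref{transfer}, which is also continuous in $\tau$. The two agree for every $\tau$, and eq.~\eqref{transfer} follows.

Finally, $|\phi_i^\dagger\Psi|^2=q_i/(u\,|z-e_i|^2)$. Therefore
\begin{equation}
\nabla\log u=2\sum_i|\phi_i^\dagger\Psi|^2\,\frac{e_i-z}{|e_i-z|^2}
=2\Big(\operatorname{Re}m_\Psi,\;-\frac{\vec y}{|\vec y|}\operatorname{Im}m_\Psi\Big).
\label{grad}
\end{equation}
On $\Sigma_t$ this gives $|\nabla u|^2=4t^{-2}|m_\Psi|^2$. For $f\ge0$, take $\omega=4t^{-2}|m_\psi|^2f$ in eq.~\eqref{transfer} and compare with eq.~\eqref{density}. General $f$ follow by linearity.
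\end{proof}

An eigenstate thus corresponds to a point of an equipotential, weighted by the flux. Its intensity on $\phi_i$ is the share of the potential produced there by the $i$th charge. The section of $\Sigma_t$ by the half-plane of $\zeta$ is the curve used by Biane \cite{biane1} for free convolution with a semicircle, here applied to the random measure $\sum_iq_i\delta_{e_i}$.

\section{Evolution of the entanglement with the complexity parameter} \label{evolution}

\subsection{The monotonicity law}

Suppose $O$ commutes with $H_0$, and let $\mathsf E_e$ be the spectral projections of $H_0$. Then $O$ has no matrix elements between different eigenspaces, and so
\begin{equation}
U_O(z):=\xi^\dagger O\xi=u\,\Psi^\dagger O\Psi=\sum_e\frac{g^\dagger\mathsf E_eO\mathsf E_eg}{|z-e|^2}.
\label{harm}
\end{equation}
Each conserved quantity therefore defines a harmonic function on $\Omega$. We combine this fact with the classical argument for the convexity of means of subharmonic functions \cite{ag}, with equipotentials in place of spheres.

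\begin{theorem}\label{second}
Consider the GUE flow \eqref{flow}.

(a) For every Hermitian $H_0$ and every $H_0$-convex $f$, the function $t\mapsto\bk f_t$ is nonincreasing and convex on $(0,\infty)$. More precisely, the distributional Laplacian $\mu_f=\Delta[u\,f(\Psi)]$ is a nonnegative measure on $\Omega$, and
\begin{equation}
\bk f_t=\bk f_\infty+\frac1{4\pi^2N}\,\E\int_\Omega\big(1-t\,u(z)\big)_+\,\mu_f(dz).
\label{ramp}
\end{equation}

(b) Suppose that $H_0$ has simple spectrum and that the Hermitian matrix $O$ does not commute with it. Then there is a convex $\Phi$ for which $t\mapsto\bk{\Phi(\psi^\dagger O\psi)}_t$ fails to be nonincreasing.
\end{theorem}

\begin{proof}
(a) The function $\Phi$ in eq.~\eqref{adm} is a supremum of affine functions. Hence $u\,f(\Psi)$ is a supremum of functions $\alpha_0u+\sum_j\alpha_jU_{O_j}$, all harmonic by eq.~\eqref{harm}. It is continuous, so it is subharmonic, and $\mu_f\ge0$.

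Let $\chi\in C_c^\infty(0,\infty)$. Then $\chi(u)$ is smooth with compact support in $\Omega$, and $\Delta\chi(u)=\chi''(u)|\nabla u|^2$. The coarea formula gives
\begin{equation}
\int\chi(u)\,d\mu_f=\int u\,f(\Psi)\,\chi''(u)\,|\nabla u|^2\,d^4z
=\int_0^\infty d\tau\;\tau\chi''(\tau)\int_{u=\tau}f(\Psi)\,|\nabla u|\,d\sigma .
\label{green}
\end{equation}
The innermost integral is bounded by $4\pi^2\|g\|^2\sup|f|$, so we may take expectations under the integral sign. Define
\[
G(\tau)=\tau\bk f_{1/\tau},\qquad \nu(I)=\frac1{4\pi^2N}\,\E\,\mu_f\{z:u(z)\in I\}.
\]
By Theorem \ref{electro}, eq.~\eqref{green} gives $\int\chi\,d\nu=\int\chi''G\,d\tau$. Thus $G''=\nu\ge0$ as distributions, and the continuous function $G$ is convex.

As $\tau\to0$ we have $G(\tau)/\tau\to\bk f_\infty$. Hence $G(0+)=0$ and $G'(0+)=\bk f_\infty$. Integrating twice,
\[
G(\tau)=\tau\bk f_\infty+\int_{(0,\infty)}(\tau-v)_+\,\nu(dv).
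\]
Division by $\tau=1/t$ gives eq.~\eqref{ramp}. Each function $t\mapsto(1-tv)_+$ is nonincreasing and convex, which proves (a).

(b) Write $O_{lj}$ and $W_{jl}$ for matrix elements in the basis $\phi_i$, and label the eigenvectors by increasing energy. First-order perturbation theory gives
\[
\psi_l^\dagger O\psi_l=O_{ll}+\sqrt t\,\eta_l+R_l,\qquad
\eta_l=2\operatorname{Re}\sum_{j\ne l}\frac{O_{lj}W_{jl}}{e_l-e_j},\qquad |R_l|\le C\,t\,\|W\|^2 .
\]
The bound on $R_l$ holds for all $W$, because the left side is bounded and is smooth near $H_0$.

Each $\eta_l$ is a centered Gaussian. Since $O$ is not diagonal, some $\eta_k$ has positive variance. Take $\Phi(p)=|p-O_{kk}|$ and apply Jensen's inequality to the terms with $l\ne k$. This gives
\[
N\bk\Phi_t\ge\sum_l\Phi(O_{ll})+\sqrt t\;\E|\eta_k|-C't .
\]
For small $t$ the right side exceeds $\sum_l\Phi(O_{ll})$, which is the limit of the left side as $t\to0$.
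\end{proof}

Part (a) says that the joint distribution of the conserved quantities over the eigenstates decreases in the convex order. The following process realizes this ordering by a martingale. It reproduces the eigenstate distribution at each $t$; we do not claim that it reproduces the paths of the Dyson eigenvectors.

\begin{proposition}\label{mart}
Fix $T>0$. Draw $g$ from the Gaussian law weighted by $\|g\|^2/N$, and a point of $\Sigma_T$ from the normalized flux. From this point run the diffusion with generator $\frac12\Delta+\nabla\log u\cdot\nabla$. For $0<t\le T$, let $Z_t$ be its first point on $\Sigma_t$. Then $\Psi(Z_t)$ has the law of a uniformly chosen eigenstate of $H_t$. For every Hermitian $O$ commuting with $H_0$, the process $\Psi(Z_t)^\dagger O\,\Psi(Z_t)$ is a martingale as $t$ decreases.
\end{proposition}

\begin{proof}
Fix $g$. The diffusion is the Doob transform of Brownian motion by $u$. Let $h$ be harmonic in $\{u<1/t\}$, continuous up to $\Sigma_t$, and zero at infinity. Optional stopping gives, for the diffusion started at $z$ in this region,
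\[
\E_z\big[(h/u)(Z_t);\ \Sigma_t\text{ is reached}\big]=h(z)/u(z).
\]
The choice $h=u$ shows that $\Sigma_t$ is reached almost surely. The choice $h=U_O$, with the strong Markov property, gives the martingale.

To find the law of $Z_t$, we may assume that $1/t$ and $1/T$ are regular values. Given a continuous $\varphi$ on $\Sigma_t$, take $h$ with boundary values $\varphi u$. The maximum principle gives $|h|\le u\sup|\varphi|$, so
\[
J(\tau)=\int_{u=\tau}(h/u)\,|\nabla u|\,d\sigma
\]
is bounded. The computation in eq.~\eqref{green}, with $h$ in place of $uf(\Psi)$, shows that $\tau J(\tau)$ agrees almost everywhere on $(0,1/t)$ with an affine function. Since $J$ is bounded, it is constant almost everywhere.

By continuity at regular values, $J(1/T)=J(1/t)$. This says that $Z_t$ has the normalized flux law on $\Sigma_t$. Theorem \ref{electro} completes the proof.
\end{proof}

\subsection{Dynamics of the average entropy}

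For separable $H_0=H_A\oplus H_B$, put
\[
m_A(\zeta)=\frac{\psi^\dagger\Pi_A(H_0-\zeta)^{-1}\psi}{P_A}.
\]
Let $\bar e_A$ and $v_A$ be the mean and variance of the eigenvalues of $H_A$. Define $m_B$, $\bar e_B$ and $v_B$ likewise, and let $\mathsf h_n=\sum_{j=1}^n1/j$.

\begin{theorem}\label{spee}
Let $H_0$ be separable and not a multiple of the identity. Under the GUE flow, $\bk{S_A}_t$ is strictly increasing and strictly concave, and
\begin{align}
\frac{d^2\bk{S_A}_t}{dt^2}
&=-\frac1{4\pi^2N\,t^4}\;\E\int_{\Sigma_t}\frac{|\nabla P_A|^2}{P_AP_B}\,\frac{d\sigma}{|\nabla u|}
\label{fisher}\\
&=-\frac{t^{-N-3}}{\pi^2N!}\int d\psi\,P_AP_B\int d^4z\;e^{-\|(H_0-\zeta)\psi\|^2/t}\,\big|\det(H_0-\zeta)\,(m_A-m_B)\big|^2 .
\label{fisher2}
\end{align}
In eq.~\eqref{fisher}, $P_A$ and $P_B$ are evaluated at $\Psi(z)$. For fixed $H_0$ and $t\to\infty$,
\begin{equation}
\bk{S_A}_t=\mathsf h_N-\frac{N_A}N\,\mathsf h_{N_A}-\frac{N_B}N\,\mathsf h_{N_B}-\frac{C_0}t+o(1/t),
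\label{tail}
\end{equation}
where
\begin{equation}
C_0=\frac{N_AN_B}{2N^2(N+1)}\Big[(\bar e_A-\bar e_B)^2+\frac{v_A}{N_A+1}+\frac{v_B}{N_B+1}\Big]>0 .
\end{equation}
\end{theorem}

\begin{proof}
Almost surely $u_A=uP_A$ and $u_B=uP_B$ are positive harmonic functions on $\Omega$. In particular $2\nabla u\cdot\nabla P_A+u\Delta P_A=0$, and so
\[
\Delta[u\,s(P_A)]=u\,s''(P_A)\,|\nabla P_A|^2=-u\,\frac{|\nabla P_A|^2}{P_AP_B}.
\]
Apply the proof of Theorem \ref{second} to $f=-S_A$. By the coarea formula, $G''=\nu$ has density
\[
\frac{\tau}{4\pi^2N}\;\E\int_{u=\tau}\frac{|\nabla P_A|^2}{P_AP_B}\,\frac{d\sigma}{|\nabla u|}.
\]

Next, $\nabla P_A=P_AP_B(\nabla\log u_A-\nabla\log u_B)$. Eq.~\eqref{grad}, applied to each part, gives $|\nabla P_A|=2P_AP_B|m_A-m_B|$. We may therefore evaluate the density by eq.~\eqref{transfer}, which also shows that it is continuous. Since $d^2\bk f_t/dt^2=t^{-3}G''(1/t)$, we obtain eqs.~\eqref{fisher} and \eqref{fisher2}.

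The function $\det(H_0-\zeta)(m_A-m_B)$ is a polynomial in $\zeta$ of degree at most $N-2$, with coefficients bounded uniformly in $\psi$. The coefficient of $\zeta^{N-2}$ is $\pm(a_A-a_B)$, where $a_A=\psi^\dagger\Pi_AH_0\psi/P_A$ and $a_B$ is defined likewise.

Under $d\psi$, the variable $P_A$ has the Beta$(N_A,N_B)$ law. The normalized restrictions of $\psi$ to $A$ and $B$ are uniform, and all three are independent. Thus $a_A$ has mean $\bar e_A$ and variance $v_A/(N_A+1)$, and
\[
\int d\psi\,P_AP_B\,(a_A-a_B)^2=2NC_0 .
\]
This is positive because $H_0$ is not a multiple of the identity. Hence expression \eqref{fisher2} is strictly negative. A nondecreasing and strictly concave function on $(0,\infty)$ is strictly increasing.

Finally, rescale $z$ by $\sqrt t$ in eq.~\eqref{fisher2}. Dominated convergence and eq.~\eqref{moment} give $t^3\,d^2\bk{S_A}_t/dt^2\to-2C_0$. The first derivative of a bounded concave function vanishes at infinity, so we may integrate twice from there. The constant term in eq.~\eqref{tail} is the mean of $s$ under the Beta law.
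\end{proof}

The integrand in eq.~\eqref{fisher} is the Fisher information of the distribution $(P_A,P_B)$ with respect to $z$. Concavity and positivity also limit the speed of the crossover:
\begin{equation}
\bk{S_A}_t\le\bk{S_A}_{\lambda t}\le\lambda\,\bk{S_A}_t\qquad(\lambda\ge1).
\end{equation}
For example, a rise from $10\%$ to $90\%$ of the ergodic value requires $t$ to grow by a factor of at least nine, for every separable $H_0$ of any size.

\subsection{Dynamics of the fluctuations}

The numerics of \cite{ss} show a peak in the variance of the SPEE. Measured from the maximal value $\log2$, however, the moments of the SPEE are monotone.

\begin{corollary}
Let $H_0$ be separable. Under the GUE flow, the variance of $P_A$ and all the moments $\bk{(\log2-S_A)^p}_t$ with $p\ge1$ are nonincreasing and convex in $t$. If $H_0$ also has simple spectrum, then for every $t>0$,
\begin{equation}
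\bk{P_AP_B}_t\le\frac{2t}N\sum_{e\in\operatorname{spec}H_A}\;\sum_{e'\in\operatorname{spec}H_B}\frac1{(e-e')^2}.
\label{pert}
\end{equation}
\end{corollary}

\begin{proof}
Completeness of the eigenstates gives $\bk{P_A}_t=N_A/N$. The functions $(P_A-N_A/N)^2$ and $(\log2-s(P_A))^p$ are convex in $P_A$, so Theorem \ref{second} applies.

For simple spectrum, $\sum_kP_AP_B(\psi_k)$ is a bounded function of the Hamiltonian that is smooth near $H_0$. Its Taylor expansion is
\[
2t\sum\frac{|W_{ij}|^2}{(e_i-e_j)^2}+O(t^{3/2}\|W\|^3),
\]
with the sum over $\phi_i$ supported in $A$ and $\phi_j$ supported in $B$. The right side of eq.~\eqref{pert} is therefore the tangent at $t=0$ to the concave function $\bk{P_AP_B}_t$.
\end{proof}

Thus lowest-order perturbation theory bounds $\bk{P_AP_B}_t$ from above at every coupling.

\subsection{Dependence on system size}

In eq.~\eqref{ramp}, increasing $t$ has the same effect as increasing $u$. One can increase $u$ by adding charges, and this gives a second monotonicity law.

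\begin{theorem}\label{size}
Let $O_1,\dots,O_m$ commute with $H_0$. Let $\Phi$ be continuous, convex and positively homogeneous of degree one on a closed convex cone containing the range of $\mathbf O$. Under the GUE flow at fixed $t$, the quantity $\E\sum_k\Phi(\mathbf O(\psi_k))$ does not increase when $H_0$ is replaced by $H_0\oplus H_1$ and each $O_j$ by $O_j\oplus0$, for any Hermitian $H_1$.

In particular, let $\mathcal S_t(H_0)=\E\sum_kS_A(\psi_k)$. If $H_0$ and $H_1$ are separable, with parts $A_0,B_0$ and $A_1,B_1$, then for the partition $A=A_0\cup A_1$,
\begin{equation}
\mathcal S_t(H_0\oplus H_1)\ge\mathcal S_t(H_0)+\mathcal S_t(H_1).
\label{super}
\end{equation}
\end{theorem}

\begin{proof}
Let $f=\Phi\circ\mathbf O$, and use the Gaussian vector $g\oplus g_1$ for the larger system. By homogeneity,
\[
u\,f(\Psi)=\Phi(U_{O_1},\dots,U_{O_m}),\qquad N\bk f_\infty=\E\,\Phi(g^\dagger O_1g,\dots,g^\dagger O_mg).
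\]
Both expressions are the same in the two systems. The measures $\mu_f$ therefore agree away from the added charges. The larger system has the larger potential $u$, and so the smaller weight $(1-tu)_+$. Eq.~\eqref{ramp}, multiplied by the dimension, gives the first claim.

The function $\hat s(a,b)=(a+b)\,s\big(a/(a+b)\big)$, with $\hat s(0,0)=0$, is concave and homogeneous on $[0,\infty)^2$. It is therefore superadditive, and every state of the larger system satisfies
\[
S_A\ge\hat s(P_{A_0},P_{B_0})+\hat s(P_{A_1},P_{B_1}).
\]
Sum over the eigenstates and apply the first claim to each term, with $\Phi=-\hat s$.
\end{proof}

\section{Application to specific ensembles} \label{examples}

{\bf RP ensemble:} A diagonal $H_0$ conserves every site occupation. Theorems \ref{second} and \ref{size} then apply to the standard measures of localization.

\begin{corollary}
Let $H_0$ be any diagonal matrix, fixed or random and independent of $W$. Under the GUE flow:

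(a) The averages of $\sum_r|\psi(r)|^{2q}$ for $q\ge1$, and of $\max_r|\psi(r)|^2$, are nonincreasing and convex in $t$.

(b) The averages of $\sum_r|\psi(r)|^{2q}$ for $0<q\le1$, of $-\sum_r|\psi(r)|^2\log|\psi(r)|^2$, and of $S_A$ for every bipartition, are nondecreasing and concave in $t$.

(c) The eigenfunction correlator $\E\sum_k|\psi_k(r)|\,|\psi_k(r')|$ is nondecreasing and concave in $t$. At fixed $t$ it does not decrease when further sites are added.
\end{corollary}

\begin{proof}
As functions of the intensities, the quantities in (a) are convex and those in (b) are concave. For (c), the function $\sqrt{ab}$ is concave and homogeneous of degree one.
\end{proof}

The complex RP ensemble therefore has no re-entrant localization in these spectrum-averaged measures, whatever the distribution of its diagonal. The re-entrant behavior discussed in \cite{ceh} concerns non-diagonal $H_0$, for which the site occupations are not conserved.

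{\bf Anderson ensemble:} Exact separability can be relaxed, with an error controlled by the initial entanglement alone.

\begin{corollary}\label{approx}
Let $H_0$ be any Hermitian matrix, fixed or random and independent of $W$, and put
\[
\varepsilon=\frac1N\,\E\sum_iP_A(\phi_i)P_B(\phi_i).
\]
There is a nondecreasing concave function $\bar S$ such that, under the GUE flow, $|\bk{S_A}_t-\bar S(t)|\le s(\sqrt\varepsilon)$ for all $t>0$.
\end{corollary}

\begin{proof}
The matrix $\bar\Pi=\sum_iP_A(\phi_i)\,\phi_i\phi_i^\dagger$ commutes with $H_0$ and lies between $0$ and $1$. By Theorem \ref{second}, $\bar S(t)=\bk{s(\psi^\dagger\bar\Pi\psi)}_t$ is nondecreasing and concave.

Put $\delta(\psi)=|\psi^\dagger(\Pi_A-\bar\Pi)\psi|$. Since the $\psi_k$ are orthonormal,
\[
\bk{\delta^2}_t\le\frac1N\,\E\Tr(\Pi_A-\bar\Pi)^2=\varepsilon\le\frac14 .
\]
Concavity and symmetry of $s$ give $|s(p)-s(p')|\le s(|p-p'|)$. By Jensen's inequality, and because $s$ increases on $[0,1/2]$, the error is at most $s(\bk\delta_t)\le s(\sqrt\varepsilon)$.
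\end{proof}

Now let $H_0$ be an Anderson Hamiltonian on a $d$-dimensional torus of side $L$, cut into two slabs. Assume that, uniformly in $L$,
\[
\E\sum_i|\phi_i(r)|\,|\phi_i(r')|\le Ce^{-c\,\operatorname{dist}(r,r')} .
\]
This is the standard localization estimate at large disorder \cite{aw}. Summing over $r\in A$ and $r'\in B$ gives $N\varepsilon=O(L^{d-1})$, so $\varepsilon=O(1/L)$.

The whole SPEE curve is then within $O(L^{-1/2}\log L)$ of a nondecreasing concave function. This statement concerns the Brownian flow started from the Anderson Hamiltonian. It does not concern a change of the on-site disorder at fixed hopping.

{\bf A bipartite system:} Let $H_0=H'\otimes1$ on a tensor product, with $H'$ arbitrary. Every observable $1\otimes O$ is conserved, and their expectation values form the reduced density matrix of the second factor. The von Neumann entropy is a concave function of this matrix. By Theorem \ref{second}, the average bipartite entanglement entropy of the eigenstates is nondecreasing and concave in $t$. It approaches Page's value \cite{page} from below.

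{\bf Lorentzian ensemble:} The law has a counterpart that includes time-reversal symmetric systems. For $\beta=1,2$, put $\kappa=\beta(N-1)/2+1$. The Lorentzian ensemble \cite{brouwer} consists of real symmetric or complex Hermitian matrices $\mathcal C$ with density proportional to $\det(1+\mathcal C^2)^{-\kappa}$.

\begin{theorem}
Let $\beta\in\{1,2\}$, let $H_0$ belong to the same symmetry class as $\mathcal C$, and let $f$ be $H_0$-convex. The average of $f$ over $\mathcal C$ and over all eigenstates of $H_0+\eta\,\mathcal C$ is nonincreasing and convex in $\eta>0$.
\end{theorem}

\begin{proof}
Fix the energy $E=x$ in eq.~\eqref{kr}, and shift $M$ by $x$. Put
\[
Z=H_0-x+i\eta,\qquad \Theta=\frac{\eta}{(H_0-x)^2+\eta^2},\qquad \Theta_\perp=V^\dagger\Theta V .
\]
Below, $\propto$ hides constants that depend only on $N$ and $\beta$. The integral over $M$ is proportional to
\[
I=\eta^{N\kappa}\int dM\,|\det M|^\beta\,|\det(Z-VMV^\dagger)|^{-2\kappa}.
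\]

We have $\det(Z-VMV^\dagger)=\det Z\,\det M\,\det(M^{-1}-V^\dagger Z^{-1}V)$. In size $N-1$, the inversion $M'=M^{-1}$ has $dM'=|\det M|^{\beta-2\kappa}dM$. Translating $M'$ by the Hermitian part of $V^\dagger Z^{-1}V$ gives
\[
I=(\det\Theta)^\kappa\int dM'\,|\det(M'+i\Theta_\perp)|^{-2\kappa}.
\]
The substitution $M'=\Theta_\perp^{1/2}M''\Theta_\perp^{1/2}$ has Jacobian $(\det\Theta_\perp)^{\kappa-\beta/2}$. Since $\det\Theta_\perp=\det\Theta\cdot\psi^\dagger\Theta^{-1}\psi$, we find
\[
I\propto(\det\Theta)^{-\beta/2}\,(\psi^\dagger\Theta^{-1}\psi)^{-\beta N/2-1}.
\]

Let $g$ be a standard real or complex Gaussian vector, and now put $\xi=\Theta^{1/2}g$. Polar coordinates show that the last expression is proportional to the density of $\xi/\|\xi\|$ weighted by $\|\xi\|^2$. Hence
\begin{equation}
\E\sum_kf(\psi_k)=\frac1\pi\,\E\int v(x,\eta)\,dx,\qquad v=\|\xi\|^2f\big(\xi/\|\xi\|\big).
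\label{lor}
\end{equation}
The constant is fixed by taking $f=1$ and using $\int\Tr\Theta\,dx=\pi N$.

For a conserved $O$, the function $\xi^\dagger O\xi$ is a linear combination of Poisson kernels, so it is harmonic in $(x,\eta)$. As in Theorem \ref{second}, $v$ is subharmonic. Also $|v|\le C\|g\|^2/(1+x^2)$, locally uniformly in $\eta$.

Test $\Delta v\ge0$ against $\chi(\eta)\chi_1(x/R)$, where both factors are smooth, nonnegative and compactly supported and $\chi_1(0)=1$. Letting $R\to\infty$ shows that expression \eqref{lor} is convex in $\eta$. It is bounded by $N\sup|f|$, and a bounded convex function on $(0,\infty)$ is nonincreasing.
\end{proof}

\section{Conclusion} \label{conclusion}

Under GUE noise, the complexity parameter orders the eigenstate statistics of any initial Hamiltonian: the distribution of its conserved quantities over the eigenstates contracts in the convex order. For separable initial conditions, the spectrum-averaged SPEE is therefore nondecreasing and concave in the noise variance, and the total SPEE is superadditive. These statements are exact at every size. They follow from two facts. The eigenstates are distributed by the flux of a Coulomb field in four dimensions, and each conserved quantity defines a harmonic function in that space.

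The results do not cover everything studied in \cite{ss}. We average over the whole spectrum and make no claim at a fixed energy. We also do not show that different ensembles collapse onto one curve. Finally, in the real symmetric class we have proved the law only for Lorentzian noise. For GOE noise the Jacobian in eq.~\eqref{kr} is the modulus of a determinant rather than its square, and eq.~\eqref{positive} is not available. We conjecture that monotonicity holds in that case too.

\begin{thebibliography}{99}
\bibitem{zanardi} P. Zanardi, Phys. Rev. A {\bf 65}, 042101 (2002).
\bibitem{jia} X. Jia, A. R. Subramaniam, I. A. Gruzberg and S. Chakravarty, Phys. Rev. B {\bf 77}, 014208 (2008).
\bibitem{ss} D. Shekhar and P. Shukla, \emph{Single-particle entanglement dynamics in complex systems}, arXiv:2503.01989.
\bibitem{shukla} P. Shukla, Phys. Rev. E {\bf 75}, 051113 (2007).
\bibitem{dyson} F. J. Dyson, J. Math. Phys. {\bf 3}, 1191 (1962).
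\bibitem{by} P. Bourgade and H.-T. Yau, Commun. Math. Phys. {\bf 350}, 231 (2017).
\bibitem{rp} N. Rosenzweig and C. E. Porter, Phys. Rev. {\bf 120}, 1698 (1960).
\bibitem{kravtsov} V. E. Kravtsov, I. M. Khaymovich, E. Cuevas and M. Amini, New J. Phys. {\bf 17}, 122002 (2015).
\bibitem{to} K. Truong and A. Ossipov, EPL {\bf 116}, 37002 (2016).
\bibitem{bs} E. Bogomolny and M. Sieber, Phys. Rev. E {\bf 98}, 032139 (2018).
\bibitem{sw} P. von Soosten and S. Warzel, Lett. Math. Phys. {\bf 109}, 905 (2019).
\bibitem{benigni} L. Benigni, Ann. Inst. H. Poincar\'e Probab. Statist. {\bf 56}, 2822 (2020).
\bibitem{ceh} G. Cipolloni, L. Erd\H{o}s and J. Henheik, \emph{On a Rosenzweig-Porter-type model}, arXiv:2607.02446.
\bibitem{fss} Y. V. Fyodorov, M. Shcherbina and T. Shcherbina, \emph{Eigenvector occupation statistics and extremes in the Rosenzweig-Porter model}, arXiv:2611.12858.
\bibitem{biane1} P. Biane, Indiana Univ. Math. J. {\bf 46}, 705 (1997).
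\bibitem{biane2} P. Biane, Math. Z. {\bf 227}, 143 (1998).
\bibitem{poudevigne} R. Poudevigne, \emph{Monotonicity and phase transition for the VRJP and the ERRW}, J. Eur. Math. Soc. {\bf 26}, 789 (2024).
\bibitem{desrosiers} P. Desrosiers, Nucl. Phys. B {\bf 817}, 224 (2009).
\bibitem{ag} D. H. Armitage and S. J. Gardiner, \emph{Classical Potential Theory} (Springer, 2001).
\bibitem{aw} M. Aizenman and S. Warzel, \emph{Random Operators} (American Mathematical Society, 2015).
\bibitem{page} D. N. Page, Phys. Rev. Lett. {\bf 71}, 1291 (1993).
\bibitem{brouwer} P. W. Brouwer, Phys. Rev. B {\bf 51}, 16878 (1995).
\end{thebibliography}

\end{document}
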